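# Finite-dimensional boundary output feedback for stochastic semilinear heat equations with strong noise that reaches the boundary

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study a semilinear heat equation on a box in $\mathbb R^M$, $M\ge2$, with actuation and sensing on one face and multiplicative noise driven by one unmeasured Brownian motion. The nonlinearities are known, globally Lipschitz and zero at the origin. The existing finite-dimensional design is guaranteed to be feasible only for small Lipschitz constants. We assume instead that the noise coefficient is uniformly continuous in space, relative to the size of the state, and is dominated by its values on the sensed face. Both conditions are automatic if it does not depend on space. We prove that if a mean-square decay rate is achievable with full knowledge of the state and the noise, then every smaller rate is achieved by a finite-dimensional sampled-data output feedback. The closed loop is also noise-to-state stable. For several classes of plants, including those with sinusoidal nonlinearities, this gives any decay rate for any Lipschitz constants. The number of sensors and actuators is finite but is not estimated.

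**Keywords:** stochastic heat equation; boundary control; output feedback; multiplicative noise; Carleman estimate.

## 1. Introduction

Carleman estimates [4] and adaptive quantization [2, 17] are standard tools, the former in the controllability of PDEs and the latter in control with limited information. We combine them with a boundary probing signal to design finite-dimensional output feedback for heat equations whose noise is strong and unmeasured.

Modal decomposition gives linear matrix inequality (LMI) conditions for finite-dimensional observer-based control of 1D parabolic equations, both deterministic [9] and stochastic [22]. Deterministic semilinear equations in up to three dimensions are treated in [11]. The work closest to ours is that of Wang and Fridman [21], on stochastic semilinear equations in a box with actuation and sensing on one face. Their Theorem 1 gives LMIs for mean-square exponential stability. These are shown to be feasible when the observer dimension is large and the Lipschitz constants of both nonlinearities are small. No criterion that uses only an $L^2$ bound on the noise coefficient can admit arbitrary noise intensities (Remark 2).

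Strong noise has been treated when the control acts in the interior and uses the state or the Brownian motion. See [1, 5, 6] for stabilization and [6, 14, 15] for null controllability. Even with this information, null controllability can fail for space-dependent noise [7]. For finite-dimensional linear systems, Mellone and Scarciotti [16] reconstruct Brownian increments a posteriori from measurements. We use that idea. In our setting the reconstruction must work before any state estimate is available, and although the diffusion coefficient of the output may vanish.

We consider the plant of [21] under a condition saying that the noise reaches the sensed face (Assumption 1). It places no bound on the Lipschitz constants. Under this condition, our contributions are the following.

- We replace the sufficient condition of [21] by an exact one: finite-dimensional boundary output feedback and full-information control have the same supremal mean-square decay rate (Theorem 1).
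- The same controller tolerates small perturbations of the nonlinearities, and gives noise-to-state stability for additive noise and measurement errors (Theorem 2).
- For three explicit classes of plants, every decay rate is achieved for all Lipschitz constants (Theorem 3). One class contains the example of [21], where the largest reported noise intensity is $0.229$.

The controller is less economical than that of [21]. It generally needs more sensors and actuators, its feedback maps are only Borel measurable, and we do not estimate its dimension.

*Notations.* $W$ is a scalar Brownian motion for a filtration $\{\mathcal F_t\}$ satisfying the usual conditions, and "adapted" means progressively measurable. The spaces $H=L^2(\mathcal O)$ and $U=L^2(\Gamma_1)$ have norms $\|\cdot\|$ and $\|\cdot\|_\Gamma$. The norm of $L^2(s,t;U)$ is $\|\cdot\|_{[s,t]}$. Boundary norms of functions on $\mathcal O$ refer to their traces. For a random element, $\|X\|_p=(\mathbb E\|X\|^p)^{1/p}$. The time steps $h,\tau$ are negative integer powers of $2$.

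## 2. Mean-square exponential stability for multiplicative noise

### 2.1. System under consideration

Let $\mathcal O=\prod_{j=1}^M(0,a_j)$ with $M\ge2$, and write $x=(x',x_M)$ and $a=a_M$. Let $\Gamma_1$ be the face $x_M=0$ and $\Gamma_2$ the rest of the boundary. Consider
$$
\begin{aligned}
&dz=[\Delta z+f(x,z)]\,dt+g(x,z)\,dW,\qquad z(0)=z_0\in H,\\
&\partial_\nu z=u\ \text{ on }\Gamma_1,\qquad z=0\ \text{ on }\Gamma_2,\qquad y=z|_{\Gamma_1}.
\end{aligned}\tag{2.1}
$$
The functions $f,g$ are measurable, vanish at $z=0$, and satisfy
$$
|f(x,z_1)-f(x,z_2)|\le\sigma_f|z_1-z_2|,\qquad |g(x,z_1)-g(x,z_2)|\le\sigma_g|z_1-z_2|.\tag{2.2}
$$
The reaction term $qz$ of [21] is included in $f$. Put $L=\max\{1,\sigma_f,\sigma_g\}$.

**Assumption 1.** There are a modulus of continuity $\varpi$ and a constant $C_g$ such that, for $x,\tilde x\in\overline{\mathcal O}$ and $z\in\mathbb R$,
$$
|g(x,z)-g(\tilde x,z)|\le\varpi(|x-\tilde x|)\,|z|,\qquad |g(x,z)|\le C_g\sup_{x'\in\Gamma_1}|g(x',z)|.\tag{2.3}
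$$

This holds if $g$ does not depend on $x$. It also holds if $g=b(x)g_0(z)$, with $b$ continuous on $\overline{\mathcal O}$ and not identically zero on $\Gamma_1$.

Let $\Phi_j$ be the orthonormal Dirichlet eigenfunctions of $\Gamma_1$ given by products of sines, with eigenvalues $\mu_j^2$, where $0<\mu_1\le\mu_2\le\cdots$. Let $P_d$ be the projection onto $U_d=\operatorname{span}\{\Phi_j\}_{j\le d}$. We use $d$ sensors and $d$ actuators with these shapes. The controller has an integer period $T$, and in each period
$$
\bar y_i=\frac1h\int_{ih}^{(i+1)h}P_d(y+y_e)\,dt,\qquad u=\mathsf K_i(\bar y_0,\dots,\bar y_{i-1})\in U_d\ \text{ on }[ih,(i+1)h),\tag{2.4}
$$
for $0\le i<T/h$. The maps $\mathsf K_i$ are Borel, with $\|\mathsf K_i\|_\Gamma\le C\sum_{j<i}\|\bar y_j\|_\Gamma$. The controller thus stores at most $dT/h$ numbers. The adapted process $y_e$ is a measurement error. We write $\mathsf N^2$ for the expectation of its squared $L^2$ norm over the time interval considered.

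We call (2.1) *stabilizable at rate* $\delta>0$ if there is $D$ such that every $z_0\in H$ admits an adapted $U$-valued input with
$$
\mathbb E\|z(t)\|^2+\mathbb E\|u\|_{[t,t+1]}^2\le D\,\mathrm e^{-2\delta t}\|z_0\|^2,\qquad t\ge0.\tag{2.5}
$$
This input may use $z_0$, the past of $W$, and infinitely many actuators.

Let $V=\{v\in H^1(\mathcal O):v|_{\Gamma_2}=0\}$, with norm $\|\nabla v\|$. For adapted square-integrable inputs, (2.1) has a unique solution in $L^2(\Omega;C([0,T];H))\cap L^2(\Omega\times(0,T);V)$, and Itô's formula holds for $\|z\|^2$ [12, Theorems 4.2.4 and 4.2.5]. The closed loop is solved one sampling interval at a time. Expansion in the $\Phi_j$ and the 1D trace inequality give, for $v\in V$,
$$
\|v\|_\Gamma^2\le2\|v\|\,\|\nabla v\|,\qquad |v|_{1/2}^2:=\sum_j\mu_j\langle v,\Phi_j\rangle_\Gamma^2\le\|\nabla v\|^2.\tag{2.6}
$$
Suppose that
$$
de=(\Delta e+F)\,dt+G\,dW,\qquad \partial_\nu e|_{\Gamma_1}=u,\qquad e|_{\Gamma_2}=0,\tag{2.7}
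$$
where $F,G$ are adapted and $\|F\|,\|G\|\le L\|e\|+\mathsf R(t)$. The standard energy estimate is
$$
\mathbb E\sup_{t\le T}\|e\|^2+\mathbb E\int_0^T\|\nabla e\|^2dt\le C_T\,\mathbb E\Big[\|e(0)\|^2+\|u\|_{[0,T]}^2+\int_0^T\mathsf R^2dt\Big].\tag{2.8}
$$
We call $e$ an *error process* if $u=0$ and $|F|,|G|\le L|e|$ pointwise. Examples are solutions of (2.1) with zero input, and differences of two solutions with the same input. For an error process and $p\ge2$, Itô's formula shows that $\mathrm e^{-p\alpha_pt}\|e(t)\|^p$ is a supermartingale, where $\alpha_p=L+(p-1)L^2/2$. Hence
$$
\|e(t)\|_p\le\mathrm e^{\alpha_pt}\|e(0)\|_p.\tag{2.9}
$$
Put $\alpha=\alpha_4$. All estimates also hold from a later starting time, conditionally on the past.

For $r>0$, the process $z/r$ solves (2.1) with input $u/r$ and nonlinearities $f_r=f(x,rz)/r$ and $g_r=g(x,rz)/r$. Conditions (2.2), (2.3) and (2.5) are unchanged. Let $\mathcal G$ be the closure of $\{g_r\}_{r>0}\cup\{0\}$ under locally uniform convergence on $\overline{\mathcal O}\times\mathbb R$. It is compact by the Arzelà–Ascoli theorem, and its elements satisfy (2.3).

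In Sections 2.2–2.5, $(f,g)$ stands for any pair $(f_r,g_r)$. The maps constructed there may depend on $r$, but **all constants, dimensions, time steps and neighbourhoods are independent of $r$**.

### 2.2. Sampling and modal decomposition

Put $S^2=\|z(0)\|^2+\mathbb E\|u\|^2_{[0,T]}$. Let $\Pi y$ be the step function equal on each sampling interval to the mean of $P_dy$ there. Let $\Pi^-y$ be its delay by $h$, equal to zero on $[0,h)$. Then
$$
\mathbb E\|y-\Pi y\|^2_{[0,T]}+\mathbb E\|y-\Pi^-y\|^2_{[0,T]}\le C_T(\mu_{d+1}^{-1}+h^{1/4})S^2.\tag{2.10}
$$
Indeed, (2.6) and (2.8) control $(I-P_d)y$. Extend $z$ by zero to $t<0$. The equation gives $\mathbb E\int_0^T\|z(t)-z(t-s)\|_{V^*}^2dt\le C_TsS^2$ for $0<s\le1$. Since $\|v\|_\Gamma^2\le2\|v\|_{V^*}^{1/2}\|\nabla v\|^{3/2}$, Hölder's inequality yields $\mathbb E\|y-y(\cdot-s)\|_{[0,T]}^2\le C_Ts^{1/4}S^2$. Averaging over $s\le2h$ proves (2.10).

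Let $(\lambda_k,\phi_k)$ be the separated orthonormal eigenpairs of $-\Delta$ under the homogeneous boundary conditions of (2.1), in nondecreasing order. Let $\mathcal P_N$ be the projection onto $H_N=\operatorname{span}\{\phi_k\}_{k\le N}$, and put $\mathcal B_Nu=\sum_{k\le N}\langle u,\phi_k\rangle_\Gamma\phi_k$. The trace of each $\phi_k$ is a multiple of some $\Phi_j$, so $\mathcal B_N=\mathcal B_NP_{d_0}$ for some $d_0=d_0(N)$.

For each $\tau$, fix an odd function $Q$ with finitely many values, whose level sets are intervals of positive length, such that $\mathbb E|Q(W(\tau))-W(\tau)|^2\le\tau^2$. A *word* is a finite sequence of values of $Q$. The *true word* $\omega$ has letters $\omega_i=Q(W((i+1)\tau)-W(i\tau))$. For $\mathcal F_{i\tau}$-measurable $v_i\in U_{d_0}$, consider the model
$$
X_{i+1}=X_i+\tau[\Delta X_i+\mathcal P_Nf(X_i)+\mathcal B_Nv_i]+\mathcal P_Ng(X_i)\,\omega_i,\qquad X_0=\mathcal P_Nz(0),\tag{2.11}
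$$
and write $X(t)=X_{\lfloor t/\tau\rfloor}$.

**Proposition 1.** *Let $T\in\mathbb N$ and $\epsilon>0$. For all large $N$, and then all small $\tau$,*
$$
\mathbb E\|z(T)-X(T)\|^2+\mathbb E\|z-X\|^2_{[0,T]}\le\epsilon^2S^2
$$
*in each of the following cases:*

1. *$u=v_i$ on $[i\tau,(i+1)\tau)$;*
2. *$u$ is any adapted input, $v_0=0$, and $v_i$ is the mean of $P_{d_0}u$ over $[(i-1)\tau,i\tau]$.*

*Proof.* Put $\lambda=\lambda_{N+1}$ and $z^\perp=(I-\mathcal P_N)z$. By (2.6), $\|z^\perp\|_\Gamma^2\le2\lambda^{-1/2}\|\nabla z^\perp\|^2$. Itô's formula and Young's inequality give
$$
\tfrac{d}{dt}\mathbb E\|z^\perp\|^2\le\mathbb E\big[-\lambda\|z^\perp\|^2+2\lambda^{-1/2}\|u\|_\Gamma^2+3L^2\|z\|^2\big].
$$
With (2.8), this implies
$$
\mathbb E\|z^\perp(T)\|^2+\mathbb E\|z^\perp\|_{[0,T]}^2+\mathbb E\int_0^T\|z^\perp\|^2dt\le C_T\lambda^{-1/2}S^2.\tag{2.12}
$$
The same derivation applies to error processes.

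Let $z_N$ be the continuous-time Galerkin solution. Then $\mathcal P_Nz-z_N$ satisfies (2.7) with zero initial value, zero input and $\mathsf R=L\|z^\perp\|$. By (2.8) and (2.12), the asserted error with $z_N$ in place of $X$ is at most $C_T\lambda^{-1/2}S^2$.

Now fix $N$. We have $\mathbb E\|z_N(t)-z_N(s)\|^2\le C_N|t-s|S^2$. In both cases,
$$
\mathbb E\Big\|\int_0^{i\tau}P_{d_0}u\,dt-\tau\sum_{j<i}v_j\Big\|_\Gamma^2\le\tau S^2.
$$
Each quantization error is centred, independent of the past, and of variance at most $\tau^2$. Thus $E_i=\mathbb E\|z_N(i\tau)-X_i\|^2$ satisfies $E_i\le C_N\tau S^2+C_N\tau\sum_{j<i}E_j$. Gronwall's lemma and the boundedness of the trace on $H_N$ complete the proof. ∎

**Remark 1.** Fix $N$, $\tau$, the horizon, and bounds on the initial state, the inputs and any jumps added to (2.11). The $X_i$ are then bounded in $L^\infty(\mathcal O)$, uniformly in $r$ and in the word. Compare them with the model for $g=0$. It follows that a change of word changes the $X_i$ and their traces arbitrarily little if $g$ lies in a small enough neighbourhood of $0$ in $\mathcal G$.

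### 2.3. Observability in probability

Mean-square observability of forward stochastic parabolic equations is known [13, 20]. An observer sees only one sample path, so we need an estimate that holds with high probability.

**Proposition 2.** *There are $\beta\ge1$ and $\epsilon_0\in(0,1)$, depending only on $L$ and $\mathcal O$, such that every error process with $\|e(0)\|\le1$ satisfies*
$$
\mathbb P\big(\|e(1)\|\ge\epsilon,\ \|e\|_{[0,1]}\le\epsilon^\beta\big)\le\epsilon,\qquad 0<\epsilon\le\epsilon_0.
$$

*Proof.* Let $b=a+1$ and $K=8b^2+16$. For large $s$, put
$$
\ell=s\big[\tfrac12(b-x_M)^2-K(t-\tfrac12)^2\big].
$$
Then $\ell\le sb^2/2$ everywhere, $\ell\le-s$ for $|t-\frac12|\ge\frac14$, and $\ell\ge0$ for $t\in I_0=\{|t-\frac12|\le(2K)^{-1/2}\}$.

*Step 1: a deterministic estimate.* Let $w_t-\Delta w=\mathsf F\in L^2$, with homogeneous boundary conditions. We claim that
$$
\iint\mathrm e^{2\ell}w^2\le C\Big[s^{-3}\iint\mathrm e^{2\ell}\mathsf F^2+\|\mathrm e^\ell w\|_{[0,1]}^2+\iint_{|t-1/2|\ge1/4}\mathrm e^{2\ell}w^2\Big].\tag{2.13}
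$$
Take $\vartheta\in C_c^\infty(0,1)$ equal to one on $[\frac14,\frac34]$. Let $w_j$ be the coefficient of $\Phi_j$ in $w$, write $x$ for $x_M$, and set $v=\vartheta\mathrm e^\ell w_j$. By 1D parabolic regularity, $v\in H^1_tL^2_x\cap L^2_tH^2_x$. Also $v(a)=0$ and $v_x(0)=-sb\,v(0)$. We have $\mathrm e^\ell(\vartheta\mathsf F_j+\vartheta'w_j)=\mathcal Av+\mathcal Sv$, where
$$
\mathcal Av=v_t+2\ell_xv_x+sv,\qquad \mathcal Sv=-v_{xx}+(\mu_j^2-\ell_x^2-\ell_t)v.
$$
Integration by parts gives
$$
\begin{aligned}
\iint\mathcal Av\,\mathcal Sv={}&\iint\big[2sv_x^2+(2s\ell_x^2-sK)v^2\big]\\
&+\int_0^1\big[sv_x(a)^2+\big(sb(\mu_j^2-\ell_t)-2s^3b^3-s^2b\big)v(0)^2\big]dt.
\end{aligned}
$$
Since $\ell_x^2\ge s^2$ and $|\ell_t|\le sK$, we obtain
$$
s^3\iint v^2\le\iint(\mathcal Av+\mathcal Sv)^2+Cs^3\int_0^1v(0)^2dt,
$$
uniformly in $j$. Summation over $j$ proves (2.13).

*Step 2: removal of the stochastic integral.* Let $e_1$ solve
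$$
de_1=[\Delta e_1-(b^2+2)s^2e_1]\,dt+G\,dW,\qquad e_1(0)=0,
$$
with homogeneous boundary conditions. Put $v_1=\mathrm e^\ell e_1$ and
$$
Y_t=\int_0^t(s^2\|v_1\|^2+\|\nabla v_1\|^2),\qquad A_t=\int_0^t\|\mathrm e^\ell G\|^2,\qquad \mathcal M_t=2\int_0^t\langle v_1,\mathrm e^\ell G\rangle\,dW.
$$
We have $\langle\nabla e_1,\nabla(\mathrm e^{2\ell}e_1)\rangle=\|\nabla v_1\|^2-\|\ell_xv_1\|^2$. For $s\ge K$, Itô's formula therefore gives
$$
\|v_1(t)\|^2+2Y_t\le A_t+\mathcal M_t,\qquad d\langle\mathcal M\rangle\le4(A+\mathcal M)\,dA.\tag{2.14}
$$
Apply (2.13) pathwise to $w=e-e_1$, for which $\mathsf F=F+(b^2+2)s^2e_1$. By (2.6), $\|v_1\|_{[0,1]}^2\le Y_1/s$. After absorbing the term containing $F$, we find that $\mathcal I=\iint\mathrm e^{2\ell}e^2$ satisfies
$$
\mathcal I\le C_1\Big[Y_1/s+\mathrm e^{sb^2}\|e\|_{[0,1]}^2+\mathrm e^{-2s}\int_0^1\|e\|^2dt\Big],\qquad A_1\le L^2\mathcal I.\tag{2.15}
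$$

*Step 3: the probability bound.* Let $\mathcal E$ be the event
$$
\|e\|_{[0,1]}^2\le\mathrm e^{-s(b^2+2)},\qquad \int_0^1\|e\|^2dt\le\mathrm e^{s/2},\qquad \int_{I_0}\|e\|^2dt\ge\mathrm e^{-s}.
$$
On $\mathcal E$ we have $\mathrm e^{-s}\le\mathcal I\le\mathrm e^{s(b^2+1)}$, and (2.15) gives $2Y_1\ge s\mathcal I/C_1$ for large $s$.

Cover this range of $\mathcal I$ by $O(s)$ deterministic intervals $[\iota,2\iota]$. On $\mathcal E\cap\{\iota\le\mathcal I\le2\iota\}$, the process $A+\mathcal M$ reaches $\lambda=s\iota/C_1$, while $A_1\le2L^2\iota$. At the first hitting time, $\mathcal M\ge\lambda/2$, and $\langle\mathcal M\rangle\le8L^2\lambda\iota$ by (2.14). The exponential inequality for continuous local martingales [19] states that
$$
\mathbb P(\mathcal M_t\ge m\text{ and }\langle\mathcal M\rangle_t\le k\text{ for some }t)\le\mathrm e^{-m^2/(2k)}.
$$
Hence $\mathbb P(\mathcal E)\le Cs\exp(-s/(64C_1L^2))$.

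The second condition in $\mathcal E$ fails with probability at most $C\mathrm e^{-s/2}$. If the third fails, then $\|e(t)\|^2\le\mathrm e^{-s}/|I_0|$ at some $t<1$. Optional stopping at the first such time shows that this occurs together with $\|e(1)\|\ge\epsilon$ with probability at most $C\mathrm e^{-s}/\epsilon^2$. Take $s=C_2\log(1/\epsilon)$ with $C_2$ large, and $\beta=C_2(b^2+2)/2$. ∎

Consequently, for every $p\ge2$ and $\Lambda>0$ there is $C_o$ such that error processes with deterministic initial value satisfy
$$
\big\|\big(\|e(1)\|-C_o\|e\|_{[0,1]}\big)_+\big\|_p\le\mathrm e^{-\Lambda}\|e(0)\|.\tag{2.16}
$$
To see this, normalize $\|e(0)\|=1$ and take $C_o=\epsilon^{-\beta-1}$. The positive part exceeds $\epsilon$ only on the event in Proposition 2 or when $\|e(1)\|>1/\epsilon$. These events have probability $O(\epsilon)$. By (2.9) with exponent $2p$, the left side of (2.16) is $O(\epsilon^{1/(2p)})$.

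### 2.4. Finite-dimensional observer and controller

In this subsection the true word is assumed to be available. Let $z^\xi$ denote the solution with initial state $\xi$ and zero input.

The observer minimizes a data misfit, as in moving-horizon estimation [18]. Its candidate trajectories are generated by a zooming quantizer [2, 17]. Their number then grows only exponentially with the horizon, which allows (2.16) to be used for all of them simultaneously.

**Proposition 3.** *Let $\Lambda>0$. For every large integer $n$ there is $\rho>0$ with the following property. For all large $N$, and then all small $\tau$, there are a neighbourhood $\mathcal G_0$ of $0$ in $\mathcal G$ and a Borel map $\mathcal Z(\eta,\omega)$ of a signal $\eta\in L^2(0,n;U)$ and a word, with finitely many values in $H$. For each $\|\xi\|\le1$, outside an event of probability at most $\mathrm e^{-\Lambda n}$,*
$$
\|\mathcal Z(\eta,\omega)-z^\xi(n)\|\le\mathrm e^{-\Lambda n}\quad\text{whenever}\quad\|\eta-z^\xi\|_{[0,n]}\le\rho.
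$$
*If $g\in\mathcal G_0$, any word may replace the true word here.*

*Proof.* Put $\Lambda_1=4\Lambda$. A *code* is a sequence $\mathbf c=(c_0,\dots,c_{n-1})$ in $H$. Let $z^{\mathbf c}$ start from zero, jump by $c_k$ at time $k$, and solve (2.1) with zero input between jumps. Put $e=z^\xi-z^{\mathbf c}$, so that $e(0^-)=\xi$, and define
$$
\mathcal J(\mathbf c)=\sum_{k<n}\mathrm e^{\Lambda_1k}\big(\|c_k\|+\|e\|_{[k,k+1]}\big).
$$

*Step 1: some code has small misfit.* Choose $\epsilon=2^{-l}$, $l\in\mathbb N$, with $5\mathrm e^\alpha\epsilon\le\mathrm e^{-\Lambda_1}$. By (2.12), choose $N_0$ so that $\|(I-\mathcal P_{N_0})e(1)\|_2\le\epsilon\|e(0)\|_2$ for all error processes. Let $\Xi$ be a finite $\epsilon$-net in the unit ball of $H_{N_0}$. Let $\mathcal C_n$ consist of the codes $c_k=\varrho_k\xi_k$ with
$$
\xi_k\in\Xi,\qquad \varrho_k\in2^{\mathbb Z},\qquad \varrho_0=1,\qquad \varrho_{k+1}\ge\epsilon\varrho_k,\qquad \varrho_{n-1}\le1.
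$$
The nonnegative integers $\log_2(\varrho_{k+1}/(\epsilon\varrho_k))$ sum to at most $l(n-1)$. Thus $|\mathcal C_n|\le C_\Lambda^n$, where $C_\Lambda=2^{l+1}|\Xi|$.

Define an adapted code $\mathbf c^*$ as follows. Set $\varrho_0=1$. For $k\ge1$, let $\varrho_k$ be the least element of $2^{\mathbb Z}$ not below $\max\{\epsilon\varrho_{k-1},\|e(k^-)\|\}$. Let $\xi_k$ be the first point of $\Xi$ within $\epsilon$ of $\mathcal P_{N_0}e(k^-)/\varrho_k$. Then
$$
\|e(k^+)\|\le\epsilon\varrho_k+\|(I-\mathcal P_{N_0})e(k^-)\|,\qquad \varrho_{k+1}\le\epsilon\varrho_k+2\|e((k+1)^-)\|.
$$
Hence $m_k=\|e(k^+)\|_2+\epsilon\|\varrho_k\|_2$ satisfies $m_0\le3$ and
$$
m_{k+1}\le2\epsilon\big(\epsilon\|\varrho_k\|_2+2\mathrm e^\alpha\|e(k^+)\|_2\big)+\epsilon\|e(k^+)\|_2\le\mathrm e^{-\Lambda_1}m_k.
$$
It follows that $\mathbb E\mathcal J(\mathbf c^*)\le Cn$ and $\mathbb P(\mathbf c^*\notin\mathcal C_n)=\mathbb P(\varrho_{n-1}>1)\le C\mathrm e^{-\Lambda_1n}$. Where $\mathbf c^*$ equals a deterministic code, the two trajectories agree almost surely, by uniqueness on successive unit intervals. Therefore
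$$
\mathbb P\big(\min_{\mathcal C_n}\mathcal J>\mathrm e^{2\Lambda n}\big)\le Cn\,\mathrm e^{-2\Lambda n}.
$$

*Step 2: every code with small misfit is accurate.* Choose $p\ge2$ with $C_\Lambda\mathrm e^{-p\Lambda/2}\le\mathrm e^{-2\Lambda}$, and take $C_o$ from (2.16) for $p$ and $\Lambda_1$. For a deterministic code, set
$$
Z_k=\mathrm e^{\Lambda_1}\big(\|e((k+1)^-)\|-C_o\|e\|_{[k,k+1]}\big)_+\big/\|e(k^+)\|,
$$
with $0/0=0$. Then $\mathbb E[Z_k^p\mid\mathcal F_k]\le1$.

Let $Z^*$ be the maximum of $Z_k\cdots Z_{n-1}$ over $0\le k\le n$ and $\mathbf c\in\mathcal C_n$, with the empty product equal to one. Then $\mathbb E(Z^*)^p\le(n+1)C_\Lambda^n$, and so
$$
\mathbb P(Z^*>\mathrm e^{\Lambda n/2})\le(n+1)\mathrm e^{-2\Lambda n}.
$$
The numbers $b_k=\mathrm e^{\Lambda_1k}\|e(k^-)\|$ satisfy
$$
b_{k+1}\le Z_k\big(b_k+\mathrm e^{\Lambda_1k}\|c_k\|\big)+C_o\mathrm e^{\Lambda_1(k+1)}\|e\|_{[k,k+1]}.
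$$
Thus $b_n\le CZ^*(1+\mathcal J(\mathbf c))$, with $C$ independent of $n$. For large $n$, outside an event of probability at most $\frac12\mathrm e^{-\Lambda n}$, every $\mathbf c\in\mathcal C_n$ with $\mathcal J(\mathbf c)\le\min_{\mathcal C_n}\mathcal J+1$ therefore has $\|e(n^-)\|\le\frac12\mathrm e^{-\Lambda n}$.

*Step 3: passage to the model.* Fix $n$ and put $\rho=\mathrm e^{-\Lambda_1n}/(4n)$. For $N\ge N_0$, let $X^{\mathbf c}$ be the model (2.11) with zero input and jumps $c_k$. Apply Proposition 1 on successive unit intervals and propagate the errors by (2.8). Since $\mathcal C_n$ is finite, large $N$ and then small $\tau$ give
$$
\|z^{\mathbf c}(n)-X^{\mathbf c}(n)\|+\|z^{\mathbf c}-X^{\mathbf c}\|_{[0,n]}\le\rho/2\quad\text{for all }\mathbf c\in\mathcal C_n,
$$
outside an event of probability at most $\frac12\mathrm e^{-\Lambda n}$. By Remark 1, the bound $\rho$ holds for all words if $g$ is in a small neighbourhood $\mathcal G_0$.

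Define $\hat{\mathcal J}$ by replacing $e$ with $\eta-X^{\mathbf c}$ in $\mathcal J$. On the good event, $|\hat{\mathcal J}-\mathcal J|\le\frac12$. Let $\mathcal Z$ be $X^{\mathbf c}(n)$ for the first minimizer of $\hat{\mathcal J}$ in $\mathcal C_n$. Step 2 gives the result. ∎

Next we replace a full-information input by a function of the word.

**Proposition 4.** *Let (2.1) be stabilizable at rate $\delta_0$ with constant $D$. Let $T_c\in\mathbb N$ and $\Theta=D^{1/2}\mathrm e^{-\delta_0T_c}$. For all large $N$, and then all small $\tau$, there is $B$ with the following property. Each $\zeta\in H$ admits inputs $v_i(\zeta;\omega_0,\dots,\omega_{i-1})\in U_{d_0}$, held on $[i\tau,(i+1)\tau)$ and bounded by $B\|\zeta\|$, for which the solution from $\zeta$ satisfies*
$$
\|z(T_c)\|_2\le4\Theta\|\zeta\|.
$$
*Given $R,\epsilon>0$, there is also a neighbourhood $\mathcal G_0$ of $0$ such that, if $g\in\mathcal G_0$ and $\|\zeta\|\le R$, the inputs can be taken independent of the word, with $\|z(T_c)\|_2\le4\Theta\|\zeta\|+\epsilon$.*

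*Proof.* Use Proposition 1 with an accuracy $\epsilon'$ satisfying $\epsilon'^2(1+9DT_c)\le\Theta^2$. For the model, consider the cost
$$
J=\|X(T_c)\|^2+\frac{\Theta^2}{DT_c}\,\tau\sum_i\|v_i\|_\Gamma^2.
$$
The delayed means of an input satisfying (2.5) give $\mathbb EJ\le5\Theta^2\|\zeta\|^2$.

Minimize $\mathbb EJ$ by backward dynamic programming. The value functions are continuous and nonnegative, and each minimization is coercive on $U_{d_0}$, so the minima are attained. Since $\omega_i$ is independent of $\mathcal F_{i\tau}$, the resulting policy is optimal among all adapted inputs. It depends only on past letters.

For this policy, $\|X(T_c)\|_2\le3\Theta\|\zeta\|$ and $\mathbb E\,\tau\sum\|v_i\|_\Gamma^2\le9DT_c\|\zeta\|^2$. Proposition 1 gives the bound on $z(T_c)$. There are finitely many words, each of positive probability, so the energy bound gives $B$.

For the last assertion, choose a word on which $J\le5\Theta^2\|\zeta\|^2$, and apply the deterministic inputs associated with that word. Remark 1 and Proposition 1 give the stated bound. ∎

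### 2.5. Lifting transformation and reconstruction of the noise

We recover $W$ by adding an input that oscillates rapidly along $\Gamma_1$. This is where $M\ge2$ is used. Such an input creates a thin boundary layer, as in the boundary determination of conductivities [10]. The layer has almost no effect on the state, but its response reveals the noise.

**Proposition 5.** *Let $T,d_0\in\mathbb N$, $R,\epsilon>0$ and an open neighbourhood $\mathcal G_0$ of $0$ in $\mathcal G$ be given. There are $d$, $h$, $\mathsf N_0>0$ and Borel rules that compute from $\bar y_0,\dots,\bar y_{i-1}$ a number $\hat W(ih)$ and the values on $[ih,(i+1)h)$ of two $U_d$-valued step functions $u^{\rm p}$ and $\eta$. The input $u^{\rm p}$ is bounded by a deterministic constant, and $d$ and $1/h$ may be required to exceed any given numbers.*

*For an adapted $U_{d_0}$-valued input $v$ with $\|v\|_\Gamma\le R$, let $z$ and $z^\circ$ start from $\xi$ with inputs $v+u^{\rm p}$ and $v$, respectively. The samples are taken from $z$. Then:*

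1. *For all $\xi$ and $y_e$, $\|z(T)-z^\circ(T)\|_2\le\epsilon$.*
2. *If $\|\xi\|\le R$ and $\mathsf N\le\mathsf N_0$, then $\mathbb E\|\eta-z^\circ\|_{[0,T]}^2\le\epsilon^2$. If in addition $g\notin\mathcal G_0$, then $\|\hat W(ih)-W(ih)\|_2\le\epsilon$ for all $ih\le T$.*

*Proof. Step 1: probes.* A *probe* is a triple $(\chi,\tilde\chi,m)$, where $\chi,\tilde\chi$ are finite combinations of the $\Phi_j$ and $m\in\mathbb N$. For large $\kappa\in(\pi/a_1)\mathbb N$, put
$$
\psi=\chi\cos(\kappa x_1),\qquad \tilde\psi=\tilde\chi\cos(m\kappa x_1).
$$
These are combinations of boundedly many $\Phi_j$ with bounded coefficients. Their frequencies are $\mu_j=\kappa+O(1)$ and $\mu_j=m\kappa+O(1)$, respectively.

Let $\Psi,\tilde\Psi\in V$ be their harmonic extensions, obtained by multiplying each $\Phi_j$ by $\sinh(\mu_j(a-x_M))/\sinh(\mu_ja)$. Their normal derivatives on $\Gamma_1$ are $\mathcal D\psi$ and $\mathcal D\tilde\psi$, where $\mathcal D\Phi_j=\mu_j\coth(\mu_ja)\Phi_j$. Uniformly for $0\le s\le\kappa a$,
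$$
|\Psi(x',s/\kappa)-\mathrm e^{-s}\psi(x')|+|\tilde\Psi(x',s/\kappa)-\mathrm e^{-ms}\tilde\psi(x')|\le C\kappa^{-1}\mathrm e^{-s/2}.\tag{2.17}
$$
In particular, $|\Psi|+|\tilde\Psi|\le C\mathrm e^{-\kappa x_M/2}$ and $\|\Psi\|+\|\tilde\Psi\|\le C\kappa^{-1/2}$.

For a nonlinearity $\varphi$ and $\eta\in U$, define
$$
\gamma_\kappa(\varphi,\eta)=\kappa\int_{\mathcal O}\varphi\big(x,\eta(x')+\Psi(x)\big)\tilde\Psi(x)\,dx.
$$
Suppose that $(\varphi_\kappa,\eta_\kappa)\to(\varphi,\eta)$ in $\mathcal G\times U$ as $\kappa\to\infty$. By (2.17), the Lipschitz bound, dominated convergence and periodic averaging, $\gamma_\kappa(\varphi_\kappa,\eta_\kappa)$ tends to
$$
\gamma_\infty(\varphi,\eta)=\int_{\Gamma_1}\tilde\chi(x')\int_0^\infty\mathrm e^{-ms}\,\mathsf c_m\big(x',\chi(x')\mathrm e^{-s}\big)\,ds\,dx',
$$
where
$$
\mathsf c_m(x',t)=\frac1{2\pi}\int_0^{2\pi}\varphi\big(x',\eta(x')+t\cos\theta\big)\cos(m\theta)\,d\theta.
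$$

Suppose that $\gamma_\infty(\varphi,\eta)=0$ for all probes. The expression is continuous in $(\chi,\tilde\chi)\in U^2$, so we may take $\chi$ equal to a positive rational constant $A$ and $\tilde\chi$ arbitrary. For almost every $x'$, it follows that $\int_0^At^{m-1}\mathsf c_m(x',t)\,dt=0$ for all such $A$ and all $m\ge1$. Hence $\mathsf c_m(x',\cdot)=0$.

The even function $\theta\mapsto\varphi(x',\eta(x')+t\cos\theta)$ is then constant for every $t>0$. So $\varphi(x',\cdot)$ is constant, and hence zero. By continuity and (2.3), $\varphi=0$. Thus for every $\varphi\ne0$ and every $\eta$, some probe has $\gamma_\infty(\varphi,\eta)\neq0$.

For $K\ge1$, the set $\mathcal K=\{\eta:|\eta|_{1/2}^2\le K\}$ is compact in $U$. By compactness, there are a finite list of probes and $\gamma_0>0$ such that, for all large $\kappa$,
$$
\max_{\text{listed probes}}|\gamma_\kappa(\varphi,\eta)|\ge\gamma_0\quad\text{on }(\mathcal G\setminus\mathcal G_0)\times\mathcal K.\tag{2.18}
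$$

*Step 2: the rules.* Take $d_1\ge d_0$. Take $\kappa$ so large that all frequencies of the listed probes satisfy $\mu_j\ge\kappa/2>\mu_{d_1}$. Take $d\ge d_1$ large enough to include these frequencies.

On the $i$th sampling interval, let $\eta$ equal $\eta_i=P_{d_1}\bar y_{i-1}$, with $\eta_0=0$. Call the interval *active* if $i\ge1$, $\eta_i\in\mathcal K$ and $g\notin\mathcal G_0$. Start from $\hat W(0)=0$. On an inactive interval, set $u^{\rm p}=0$ and $\Psi_i=0$, and leave $\hat W$ unchanged.

On an active interval, choose the first listed probe with $|\gamma_\kappa(g,\eta_i)|\ge\gamma_0$, and give its functions the subscript $i$. Apply $u^{\rm p}=\mathcal D\psi_i$. At the end of the interval, increase $\hat W$ by
$$
\frac{\kappa\langle\Psi_i-\Psi_{i-1},\tilde\Psi_i\rangle+\kappa h\langle\bar y_i-\psi_i,\mathcal D\tilde\psi_i\rangle_\Gamma-h\,\gamma_\kappa(f,\eta_i)}{\gamma_\kappa(g,\eta_i)}.\tag{2.19}
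$$

*Step 3: the lifted state.* Put $w=z-\Psi_i$ on the $i$th interval. It has boundary input $v$, nonlinearities $f(w+\Psi_i)$ and $g(w+\Psi_i)$, and jumps of norm $O(\kappa^{-1/2})$. Applying (2.8) on successive intervals gives
$$
\mathbb E\sup_{t<T}\|w-z^\circ\|^2+\mathbb E\int_0^T\|\nabla(w-z^\circ)\|^2dt\le C_h/\kappa,\tag{2.20}
$$
independently of $\xi$, $v$ and $y_e$. This proves assertion 1 for large $\kappa$.

Now let $\|\xi\|\le R$. Since $P_{d_1}\psi_i=0$, estimates (2.10) and (2.20) yield
$$
\mathbb E\|\eta-z^\circ\|_{[0,T]}^2+\mathbb E\|\eta-w\|_{[0,T]}^2\le C(\mu_{d_1+1}^{-1}+h^{1/4}+\mathsf N^2)+C_h/\kappa.\tag{2.21}
$$
Let $w^\sharp$ be the part of $w$ with tangential frequencies $\mu_j\ge\kappa/2$. The input $v$ has no such part. Between jumps, therefore,
$$
\tfrac d{dt}\mathbb E\|w^\sharp\|^2\le-\tfrac12\kappa^2\,\mathbb E\|w^\sharp\|^2+C_h.
$$
Thus $\|w^\sharp(ih^-)\|_2\le C_h/\kappa$ for $i\ge1$. For every listed probe, it follows that
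$$
\|\kappa\langle w(ih^-),\tilde\Psi\rangle\|_2\le C_h\kappa^{-1/2}.\tag{2.22}
$$

*Step 4: the reconstruction error.* Let $g\notin\mathcal G_0$. On an active interval, test (2.1) with the $\mathcal F_{ih}$-measurable function $\kappa\tilde\Psi_i$. Since it is harmonic,
$$
\kappa\,d\langle z,\tilde\Psi_i\rangle+\kappa\langle y-\psi_i,\mathcal D\tilde\psi_i\rangle_\Gamma\,dt=[\gamma_\kappa(f,\eta_i)+E_f]\,dt+[\gamma_\kappa(g,\eta_i)+E_g]\,dW.
$$
The bound $\|w(\cdot,x_M)-w(\cdot,0)\|_\Gamma\le x_M^{1/2}\|\nabla w\|$ gives
$$
|E_f|,\,|E_g|\le L\kappa\int_{\mathcal O}|w-\eta_i|\,|\tilde\Psi_i|\,dx\le C\big(\|w-\eta_i\|_\Gamma+\kappa^{-1/2}\|\nabla w\|\big).
$$
Integrate over the interval. The increment of $z$ equals $\Psi_i-\Psi_{i-1}+w((i+1)h^-)-w(ih^-)$. So the difference between (2.19) and the increment of $W$ is $1/\gamma_\kappa(g,\eta_i)$ times the sum of the following terms:

- the integrals $\int E_f\,dt+\int E_g\,dW$;
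- two endpoint terms bounded by (2.22);
- the measurement term $\kappa\int\langle y_e,\mathcal D\tilde\psi_i\rangle_\Gamma\,dt$.

By (2.6), the expected total length of the inactive intervals is at most
$$
h+K^{-1}\mathbb E\int_0^T|\eta|_{1/2}^2dt\le h+2K^{-1}\Big(\mathbb E\int_0^T\|\nabla w\|^2dt+\mu_{d_1}\mathsf N^2\Big).
$$
Activity is decided at the start of each interval. Itô's isometry, (2.20) and (2.21) now give
$$
\mathbb E|\hat W(ih)-W(ih)|^2\le\frac{C_0}{K}+C_K(\mu_{d_1+1}^{-1}+h^{1/4})+\frac{C_{K,h}}{\kappa}+C_{K,h,d_1,\kappa}\,\mathsf N^2,
$$
where $C_0$ is independent of $K,d_1,h,\kappa$. Choose $K$, then $d_1$ and $h$, then $\kappa$, and finally $\mathsf N_0$. Together with (2.21), this proves assertion 2. ∎

### 2.6. Mean-square $L^2$ exponential stability

Assume that (2.1) is stabilizable at rate $\delta_0$, and let $0<\delta<\delta_0$. Choose an integer $k_0$ with $(\delta_0-\delta)k_0>\alpha+\delta$. For a large integer $n$, put
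$$
T_c=k_0n,\qquad T=1+n+T_c,\qquad \varsigma=\mathrm e^{-2(\alpha+\delta)(k_0+2)n},\qquad \varepsilon=\varsigma^{12},\qquad \varepsilon_1=\varsigma\,\varepsilon^{\beta+1}.
$$
Then $\mathrm e^{(\alpha+\delta)T}\le\varsigma^{-1/2}$. Define $\Lambda$ by $\mathrm e^{-\Lambda n}=(\varsigma^2\varepsilon_1)^2$, and note that it does not depend on $n$. Below, $C$ is independent of $n$, while $C'$ may depend on all design parameters.

Each period has three stages: estimation of the size of the state, estimation of the state, and control.

*First stage.* Apply $u=0$ on $[0,1]$. By (2.10), choose a sampling projection $\Pi_*$ such that $\mathbb E\|y-\Pi_*y\|_{[0,1]}^2\le\varepsilon^{2\beta+2}\|z_0\|^2$ for all $z_0$. Let $r$ be the least element of $2^{\mathbb Z}\cup\{0\}$ not below $2\varepsilon^{-\beta-1}\|\Pi_*(y+y_e)\|_{[0,1]}$. Then
$$
\varepsilon_1\|r\|_2\le C\varsigma(\|z_0\|+\mathsf N),\qquad \big\|z(1)\mathbf 1_{\|z(1)\|>r}\big\|_2\le C\varsigma^3\|z_0\|+C'\mathsf N.\tag{2.23}
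$$
The first bound follows from (2.8). The second follows from (2.9) if $\mathsf N\ge\varepsilon^{\beta+1}\|z_0\|$. Otherwise, Proposition 2 and Markov's inequality show that all of the following hold outside an event of probability $C\varepsilon$:

- $\|z(1)\|\le\|z_0\|/\varepsilon$;
- $\|y-\Pi_*(y+y_e)\|_{[0,1]}\le\varepsilon^\beta\|z_0\|/2$;
- either $\|z(1)\|<\varepsilon\|z_0\|$ or $\|y\|_{[0,1]}>\varepsilon^\beta\|z_0\|$.

The last alternative implies $r\ge\|z(1)\|$. Hölder's inequality and (2.9) with $p=4$ then give the bound $C\varepsilon^{1/4}\|z_0\|=C\varsigma^3\|z_0\|$.

*Second and third stages.* If $r=0$, keep $u=0$ for the rest of the period. Otherwise, divide the state, input and measurements by $r$, move the time origin to $1$, and condition on $\mathcal F_1$. Write $\xi=z(1)/r$, and let $\mathsf N_r$ be the conditional size of the scaled measurement error.

Choose $N$, $\tau$ and an open $\mathcal G_0$ for which Propositions 3 and 4 both hold, the latter with radius $\varsigma^{-2}$ and error $\varepsilon_1$. Run the rules of Proposition 5 on $[0,n+T_c]$. Take $h\le\tau$, with samples fine enough to compute $\Pi_*$. Let $\hat\omega$ be the word obtained by applying $Q$ to the increments of $\hat W$.

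On $[0,n]$ set $v=0$. At time $n$, let $\hat\zeta$ be the projection of $\mathcal Z(\eta,\hat\omega)$ onto the ball of radius $\varsigma^{-2}$ in $H$. On $[n,n+T_c]$, let $v$ be the policy of Proposition 4 for $\hat\zeta$, fed with the subsequent letters of $\hat\omega$. If $g_r\in\mathcal G_0$, use its word-independent version.

The unscaled input $r(v+u^{\rm p})$ is a causal function of the samples. It is Borel, since $r$ takes countably many values and $\hat\zeta$ takes finitely many for each $r$. It is bounded by $C'r$. It therefore has the form (2.4).

*Analysis in the scaled variables.* Let $\Omega_b$ be the event that $\|\eta-z^\circ\|_{[0,n]}>\rho$, or that $g_r\notin\mathcal G_0$ and $\hat\omega\ne\omega$. The function $Q$ has finitely many discontinuities, and Brownian increments have no atoms. So for any $\varepsilon_2>0$, Proposition 5 with $R=\max\{1/\varepsilon_2,B\varsigma^{-2}\}$ and sufficient accuracy gives
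$$
\mathbb P(\Omega_b)^{1/2}\le\varepsilon_2(1+\|\xi\|)+\mathsf N_r/\mathsf N_0,\qquad \|(z-z^\circ)(n+T_c)\|_2\le\varepsilon_2.\tag{2.24}
$$
The first bound is trivial if $\|\xi\|>R$ or $\mathsf N_r>\mathsf N_0$.

We next estimate $E=\|\hat\zeta-z^\xi(n)\|_2$. The projection is nonexpansive and moves $z^\xi(n)$ by at most $\varsigma^2\|z^\xi(n)\|^2$. For $\|\xi\|\le1$, Proposition 3 and (2.9) therefore give
$$
E\le\varsigma\|\xi\|+\mathrm e^{-\Lambda n}+2\varsigma^{-2}\big(\mathrm e^{-\Lambda n/2}+\mathbb P(\Omega_b)^{1/2}\big).
$$
For $\|\xi\|>1$, we have $E\le2\varsigma^{-2}\|\xi\|$. In both cases,
$$
E\le\varsigma\|\xi\|+2\varsigma^{-2}\|\xi\|\mathbf 1_{\|\xi\|>1}+3\varepsilon_1+2\varsigma^{-2}\mathbb P(\Omega_b)^{1/2}.
$$

Let $z^*$ start from $\xi$, with zero input on $[0,n]$ and then the policy for $\hat\zeta$ fed with the true word. Condition on the past at time $n$, and compare $z^*$ with the solution starting there from $\hat\zeta$. Proposition 4 and (2.9) yield
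$$
\|z^*(n+T_c)\|_2\le4\Theta\big(\mathrm e^{\alpha n}\|\xi\|+E\big)+\varepsilon_1+\mathrm e^{\alpha T_c}E.
$$
The inputs of $z^*$ and $z^\circ$ are bounded by $B\varsigma^{-2}$ and agree outside $\Omega_b$. By (2.8),
$$
\|(z^\circ-z^*)(n+T_c)\|_2\le C''\,\mathbb P(\Omega_b)^{1/2},
$$
with $C''$ independent of $\varepsilon_2$. Choose $\varepsilon_2$ so that $(1+C''+2\varsigma^{-2})\varepsilon_2\le\varepsilon_1$. Combining these bounds with (2.24) gives
$$
\|z(n+T_c)\|_2\le4\Theta\mathrm e^{\alpha n}\|\xi\|+C\mathrm e^{\alpha T_c}\big[\varsigma\|\xi\|+\varsigma^{-2}\|\xi\|\mathbf 1_{\|\xi\|>1}+\varepsilon_1\big]+C'\mathsf N_r.
$$

*Return to the original variables.* Multiply by $r$. The resulting inequality, written in terms of $z(1)$, also holds on $\{r=0\}$ by (2.9). Taking the $L^2(\Omega)$ norm and using (2.23), we get
$$
\|z(T)\|_2\le\big[4\Theta\mathrm e^{\alpha(n+1)}+C\mathrm e^{\alpha T}\varsigma\big]\|z_0\|+C'\mathsf N.
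$$
The bracket multiplied by $\mathrm e^{\delta T}$ is at most
$$
C\mathrm e^{-[(\delta_0-\delta)k_0-\alpha-\delta]n}+C\varsigma^{1/2},
$$
which tends to zero as $n\to\infty$. For large $n$, therefore,
$$
\|z(T)\|_2\le\tfrac12\mathrm e^{-\delta T}\|z_0\|+C'\mathsf N.\tag{2.25}
$$
Let $y_e=0$ and iterate (2.25) conditionally over the periods. Within each period, (2.8) and the linear growth of the $\mathsf K_i$ bound the state and the input in terms of the state at the start of that period. This gives (2.5). We have proved the main result.

**Theorem 1.** *Let $M\ge2$, let $f,g$ satisfy (2.2) with any constants $\sigma_f,\sigma_g$, and let Assumption 1 hold. If (2.1) is stabilizable at rate $\delta_0$, then for every $\delta\in(0,\delta_0)$ there is a controller (2.4) whose closed loop, with $y_e=0$, satisfies (2.5) for some $D$ and all $z_0\in H$.*

*In particular, a mean-square exponentially stabilizing controller (2.4) exists if and only if (2.1) is stabilizable at some positive rate. The suprema of the achievable rates coincide.*

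The "only if" part holds because (2.4) produces an adapted input.

**Remark 2.** The Lyapunov analysis in [21] uses $g$ only through $\|g(z)\|\le\sigma_g\|z\|$. Any such criterion has a finite ceiling on $\sigma_g$. Take $\phi\in C_c^\infty(\mathcal O)$ with $\|\phi\|=1$. The nonlocal noise $\sigma_g\|z\|\phi\,dW$ satisfies the same bound, and for every boundary input it gives
$$
\tfrac d{dt}\mathbb E\langle z,\phi\rangle^2\ge\big(\sigma_g^2-2\|\Delta\phi\|-2\sigma_f\big)\,\mathbb E\|z\|^2.
$$
Stabilization is then impossible for large $\sigma_g$. A related limitation for the drift appears in [8]. Our argument uses the pointwise structure of $f$ and $g$.

## 3. Noise-to-state stability for additive noise

Consider the perturbed plant
$$
dz=[\Delta z+f(x,z)+F(t,z)]\,dt+g(x,z)\,dW+G(t,z)\,d\tilde W,\tag{3.1}
$$
with the boundary conditions of (2.1). Here $\tilde W$ is a finite-dimensional standard $\mathcal F_t$-Brownian motion whose first component is $W$. The unknown maps $F,G$ are adapted, uniformly Lipschitz in $z\in H$, and satisfy
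$$
\|F(t,z)\|^2+\|G(t,z)\|^2\le\sigma^2\|z\|^2+\Sigma(t)^2,\tag{3.2}
$$
with $\sigma\le1$ and deterministic $\Sigma$. They need not act pointwise or satisfy Assumption 1. Put
$$
\bar\Sigma(t)^2=\sup_{s\le t}\big[\Sigma(s)^2+\mathbb E\|y_e(s)\|_\Gamma^2\big],
$$
and assume that this is finite.

Apply the controller of Section 2.6. Its linear growth and (2.8), which also holds for several Brownian motions, give $\|z(t)\|_2\le C'(\|z_0\|+\bar\Sigma(t))$ for $t\le T$. Let $\bar z$ solve (2.1) with the same initial state and the same input process. By (2.8),
$$
\|(z-\bar z)(T)\|_2+\big(\mathbb E\|z-\bar z\|_{[0,T]}^2\big)^{1/2}\le C'\big(\sigma\|z_0\|+\bar\Sigma(T)\big).
$$
The process $\bar z$ is exactly the closed loop of (2.1) with the adapted measurement error $y_e+(z-\bar z)|_{\Gamma_1}$. So (2.25) applies to it, and
$$
\|z(T)\|_2\le\big(\tfrac12\mathrm e^{-\delta T}+C'\sigma\big)\|z_0\|+C'\bar\Sigma(T).
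$$
If $C'\sigma\le\frac12\mathrm e^{-\delta T}$, iteration over the periods gives the following result.

**Theorem 2.** *Under the hypotheses of Theorem 1, there are $\sigma_*>0$ and $D_1$ such that the controller constructed there, applied to (3.1)–(3.2) with $\sigma\le\sigma_*$, gives*
$$
\mathbb E\|z(t)\|^2\le D_1\mathrm e^{-2\delta t}\|z_0\|^2+D_1\bar\Sigma(t)^2,\qquad t\ge0.
$$

## 4. Examples with arbitrary Lipschitz constants

We now verify stabilizability at every rate for three classes of plants satisfying (2.2).

**(a)** $g=0$ and $f$ is arbitrary.

**(b)** At $z=0$, each $f(x,\cdot)$ has one-sided derivatives, and each $g(x,\cdot)$ has a derivative $\sigma_0$ that is independent of $x$. In addition, one of the following holds:

- $g$ is bounded;
- $g-\sigma_\infty z$ and $f-f_\infty$ are bounded, for a constant $\sigma_\infty$ and a function $f_\infty(x,z)$ that is positively homogeneous of degree one in $z$.

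**(c)** $f=q(x')z$ and $g=b(x')z$, with $q$ bounded and $b$ continuous on $\overline{\Gamma_1}$.

It suffices to show that for each $\epsilon\in(0,1)$, every $\xi\in H$ admits an adapted input with
$$
\|z(1)\|_2\le C\epsilon\|\xi\|,\qquad \mathbb E\|u\|_{[0,1]}^2\le C_\epsilon\|\xi\|^2,\tag{4.1}
$$
where $C$ is independent of $\epsilon$. The inputs below are functionals of $W$, so they can be restarted at integer times. To do so measurably, fix a dense sequence in $H$ and use the input of its first element within $\epsilon\|\xi\|$ of the current state $\xi\ne0$. This preserves (4.1) with new constants. Iteration then gives (2.5) with $\mathrm e^{-\delta}=C\epsilon$.

*Deterministic steering.* Let $\varphi(x,z)$ be $L$-Lipschitz in $z$ and zero at $z=0$, and let $0<t_0\le1$. We claim that each $\xi$ admits an input $\bar u$ for which the solution of $\bar z_t=\Delta\bar z+\varphi(\bar z)$ satisfies
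$$
\|\bar z(t_0)\|\le2\epsilon\|\xi\|,\qquad \|\bar u\|_{[0,t_0]}\le C_o\|\xi\|,\tag{4.2}
$$
with $C_o$ depending on $\epsilon$ and $t_0$. This is classical on smooth domains [3, 4], and we give the same argument for the box.

For a potential $|q(x,t)|\le L$, write the final state of the linear equation as $\mathcal T\xi+\mathcal Lu$. Apply (2.16) to the time-reversed adjoint equation, after parabolic rescaling to unit time. This gives
$$
\|\mathcal T^*p\|^2\le C_o^2\|\mathcal L^*p\|^2+\epsilon^2\|p\|^2,\qquad p\in H.
$$
Take $p=(\epsilon^2+C_o^2\mathcal L\mathcal L^*)^{-1}\mathcal T\xi$ and $u=-C_o^2\mathcal L^*p$. The right side above equals $\langle\mathcal T^*p,\xi\rangle$, so it is at most $\|\xi\|^2$. Thus $\|u\|_{[0,t_0]}\le C_o\|\xi\|$, and the final state $\epsilon^2p$ has norm at most $\epsilon\|\xi\|$.

For $\zeta\in L^2((0,t_0)\times\mathcal O)$ and $\varrho>0$, use the potential $q=\varphi(\zeta)\zeta/(\zeta^2+\varrho^2)$. The operators $\mathcal T,\mathcal L,\mathcal L^*$ depend strongly continuously on $\zeta$, so the controlled trajectory depends continuously on $\zeta$. It ranges in a relatively compact set by the Aubin–Lions lemma. Schauder's theorem gives a fixed point. Since $|q\zeta-\varphi(\zeta)|\le L\varrho/2$, a small $\varrho$ proves (4.2). This settles class (a).

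*Class (b).* Let $|\sigma|\le L$, and suppose that $\sigma=0$ or that $\varphi$ is positively homogeneous. Put $\mathsf E(t)=\exp(\sigma W(t)-\sigma^2t/2)$. Then $\tilde z=\mathsf E\bar z$ solves the plant with nonlinearities $(\varphi,\sigma z)$ and input $\mathsf E\bar u$. Apply this input to (2.1), followed by zero input on $[t_0,1]$. By (2.8),
$$
\mathbb E\|z(1)\|^2\le C\epsilon^2\|\xi\|^2+C\,\mathbb E\int_0^{t_0}\big(\|(f-\varphi)(\tilde z)\|^2+\|g(\tilde z)-\sigma\tilde z\|^2\big)\,dt.\tag{4.3}
$$
The constant $C$ is independent of $t_0$ and of the input.

For small $r=\|\xi\|$, take $t_0=1$, $\sigma=\sigma_0$ and the positively homogeneous function $\varphi=\lim_{s\downarrow0}f_s$. The trajectories $\bar z/r$ lie in a relatively compact subset of $L^2((0,1)\times\mathcal O)$. As $r\to0$, the functions $f_r-\varphi$ and $g_r-\sigma_0z$ tend to zero pointwise and are uniformly Lipschitz. By dominated convergence and compactness, the expectation on the right of (4.3) is $o(r^2)$ uniformly in $\xi$. Hence (4.1) holds for $\|\xi\|\le r_0$, for some $r_0=r_0(\epsilon)>0$.

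For $\|\xi\|>r_0$, take $(\varphi,\sigma)=(f,0)$ if $g$ is bounded, and $(f_\infty,\sigma_\infty)$ otherwise. The integral in (4.3) is then at most $Ct_0$, however large $\tilde z$ is. Choosing $t_0\le\min\{1,\epsilon^2r_0^2\}$ proves (4.1).

*Class (c).* Expand $\xi=\sum_k\xi_k(x')\theta_k^0(x_M)$ in the orthonormal eigenfunctions of the normal variable. Let $\zeta_k$ solve
$$
d\zeta_k=(\Delta_{x'}\zeta_k+q\zeta_k)\,dt+b\zeta_k\,dW,\qquad \zeta_k(0)=\xi_k,
$$
on $\Gamma_1$, with Dirichlet conditions. Choose $N$ so that the free 1D heat flow reduces $\theta_k^0$ to norm at most $\epsilon$ at time one for all $k>N$. For $k\le N$, approximate controllability of the 1D heat equation gives a flux $u_k$ that steers $\theta_k^0$ to norm at most $\epsilon/N$ at time one.

Let $\theta_k$ be the resulting 1D trajectories. The input $\sum_{k\le N}u_k\zeta_k$ produces the solution $\sum_k\theta_k\zeta_k$, which satisfies (4.1).

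Combining these results with Theorems 1 and 2, we obtain the following.

**Theorem 3.** *Let $M\ge2$, and let $f,g$ satisfy (2.2) and Assumption 1 and belong to one of the classes (a)–(c). Whatever the values of $\sigma_f$ and $\sigma_g$, for every $\delta>0$ there is a controller (2.4) that gives (2.5) when $y_e=0$ and satisfies the conclusion of Theorem 2.*

**Remark 3.** The 2D example of [21] has $f=28.8z+s_1\sin z$ and $g=s_2\sin z$, with $\delta=10^{-3}$. The best values reported there are $s_2=0.229$ for $s_1=0.1$, and $s_1=0.55$ for $s_2=0.05$. This plant belongs to class (b), so Theorem 3 covers all $s_1$, $s_2$ and $\delta>0$, in every dimension $M\ge2$. The same holds with $g=s_2z$.

**Remark 4.** Assumption 1 is not needed for weak noise. Design the controller for $(f,0)$, which is in class (a), and treat $g$ as the perturbation $G$ in Theorem 2. This covers every Lipschitz $f$, every rate, and every $g$ satisfying (2.2) with $\sigma_g\le\sigma_*$, where $\sigma_*$ depends on $f$, the domain and the rate. The regime of sufficiently small Lipschitz constants treated in [21] is thus included, with a larger number of devices.

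## 5. Conclusions

For stochastic semilinear heat equations on a box of dimension at least two, with one Brownian motion and a noise coefficient satisfying Assumption 1, finite-dimensional boundary output feedback has the same supremal mean-square decay rate as full-information control. For the classes in Section 4, this supremum is infinite for all Lipschitz constants. We have not bounded the number of devices or the dimension of the controller, and we do not know whether Theorem 1 holds without Assumption 1 or for $M=1$.

## References

1. B. Azmi, J. von der Heydt, S. Rodrigues, Finite-dimensional feedback stabilization of nonautonomous stochastic parabolic equations, arXiv:2607.14911 (2026).
2. R. W. Brockett, D. Liberzon, Quantized feedback stabilization of linear systems, *IEEE Trans. Automat. Control* 45 (2000).
3. C. Fabre, J.-P. Puel, E. Zuazua, Approximate controllability of the semilinear heat equation, *Proc. Roy. Soc. Edinburgh Sect. A* 125 (1995).
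4. A. V. Fursikov, O. Yu. Imanuvilov, *Controllability of Evolution Equations*, Seoul National University, 1996.
5. V. Hernández-Santamaría, K. Le Balc'h, L. Peralta, Stability for the stochastic heat equation with multiplicative noise via finite-dimensional feedback, arXiv:2604.08683 (2026).
6. V. Hernández-Santamaría, L. Peralta, Controllability of the stochastic heat equation with spatially dependent or nonlinear noise, arXiv:2612.04791 (2026).
7. F. Huang, Z. Liu, A counterexample to single-control null controllability of stochastic heat equations, arXiv:2611.34337 (2026).
8. I. Karafyllis, M. Krstic, Small-gain-based boundary feedback design for global exponential stabilization of 1-D semilinear parabolic PDEs, arXiv:1809.04039 (2018).
9. R. Katz, E. Fridman, Constructive method for finite-dimensional observer-based control of 1-D parabolic PDEs, *Automatica* 122 (2020), 109285.
10. R. Kohn, M. Vogelius, Determining conductivity by boundary measurements, *Comm. Pure Appl. Math.* 37 (1984).
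11. K. Liu, H.-C. Zhou, Z.-J. Han, X. Peng, Observer design and boundary output feedback stabilization for semilinear parabolic system over general multidimensional domain, arXiv:2601.11948 (2026).
12. W. Liu, M. Röckner, *Stochastic Partial Differential Equations: An Introduction*, Springer, 2015.
13. X. Liu, Global Carleman estimate for stochastic parabolic equations, and its application, *ESAIM Control Optim. Calc. Var.* 20 (2014).
14. Q. Lü, Some results on the controllability of forward stochastic heat equations with control on the drift, *J. Funct. Anal.* 260 (2011).
15. Q. Lü, Y. Wang, Null controllability of a stochastic parabolic equation with a space-dependent analytic noise coefficient, arXiv:2609.28937 (2026).
16. A. Mellone, G. Scarciotti, Output regulation of linear stochastic systems, arXiv:2104.11675 (2021).
17. G. N. Nair, R. J. Evans, Stabilizability of stochastic linear systems with finite feedback data rates, *SIAM J. Control Optim.* 43 (2004).
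18. C. V. Rao, J. B. Rawlings, D. Q. Mayne, Constrained state estimation for nonlinear discrete-time systems: stability and moving horizon approximations, *IEEE Trans. Automat. Control* 48 (2003).
19. D. Revuz, M. Yor, *Continuous Martingales and Brownian Motion*, 3rd ed., Springer, 1999.
20. S. Tang, X. Zhang, Null controllability for forward and backward stochastic parabolic equations, *SIAM J. Control Optim.* 48 (2009).
21. P. Wang, E. Fridman, Constructive boundary observer-based control of high-dimensional semilinear heat equations, arXiv:2512.05547 (2025).
22. P. Wang, R. Katz, E. Fridman, Constructive finite-dimensional boundary control of stochastic 1D parabolic PDEs, *Automatica* 148 (2023), 110793.
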